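# Instance-Optimal Pure Exploration for Gaussian Process Bandits on Continuous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the identification of an $\epsilon$-optimal arm in a compact arm set under a Gaussian process prior. Takemori, Umeda and Gopalan (2025) obtained the optimal decay rate of the posterior probability of misidentification for linear rewards and a given, quickly converging recommendation rule. They left Gaussian process rewards open. We determine the optimal rate, jointly over sampling and recommendation rules, for every Gaussian process prior with continuous paths. Our algorithm attains this rate with the exact constant when the budget is known. Without knowing the budget, it attains the exact constant for all finite-rank, Matérn and squared exponential kernels, and loses at most a factor of five for any kernel. Some loss is unavoidable in general. Exponential decay is possible precisely for kernels of finite rank. For Matérn and squared exponential kernels in dimension $d$, the optimal exponents grow like $t^{2\nu/(2\nu+d)}$ and $t(\log\log t/\log t)^d$, and we compute their instance-dependent constants.

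## 1. Introduction

In Bayesian $\epsilon$-best arm identification, a reward function $f$ on an arm set $\mathcal X$ is drawn from a known prior. In round $t$ the learner observes a noisy value of $f$ at an arm of its choice and recommends an arm $\zeta_t$. It aims to make the posterior probability $p_t$ that $\zeta_t$ is not $\epsilon$-optimal decay as fast as possible.

For continuous arm sets, Takemori et al. (2025, Theorem 6.2) constructed a sampling rule with
$$\lim_{t\to\infty}\frac1t\log p_t=-\frac{1}{2\tau^*_{\mathcal X}(f;\zeta_\infty)},$$
where $\tau^*_{\mathcal X}$ is the value of a design problem. Their theorem requires a linear $f$, a supplied recommendation rule that converges to $\zeta_\infty$ at a polynomial rate, and a nonsingular optimal design matrix. Their Section 8.2 leaves open the optimization of the recommendation rule and the extension to Gaussian processes, where they note that exponential decay might fail.

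This paper resolves both questions. There are three difficulties. (i) In infinite dimensions there is no limiting design problem, because the best design can keep changing with the horizon. (ii) A design must be converted into individual pulls without a loss that depends on the dimension. (iii) The best arm to recommend need not be unique, so recommendations need not converge. We handle these by choosing designs that serve many horizons at once, rounding them with a barrier method, and changing the recommendation only at doubling times.

Write $g_f=\epsilon+\max f-f$, and let $\lambda$ be the noise variance. Our contributions are as follows. All proofs are in Appendix A.

1. **A benchmark for every prior.** We define a horizon-dependent design value $\tau_t^*(f)$ and show that all sampling and recommendation rules satisfy $\log(1/p_t)\le(1+o(1))/(2\tau_t^*(f))$ (Lemma 4.1).
2. **Instance-dependent optimality.** Our algorithm attains this bound for every prior if the budget is known. With an unknown budget, it attains the bound for a class of kernels that we call stable, and one fifth of it for all kernels (Theorem 6.2). For some kernel, exact optimality at all times is impossible (Proposition 6.7).
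3. **A stronger theorem for linear rewards.** We attain the best exponent over all recommendation rules. For a supplied rule, we obtain the conclusion of Takemori et al. without their rate and nonsingularity assumptions (Corollary 6.3).
4. **Explicit rates.** For a Matérn kernel of smoothness $\nu$, with $\beta=2\nu/(2\nu+d)$, and for the squared exponential kernel, the optimal values of $\log(1/p_t)$ are asymptotic to
$$\frac{t^\beta}{2C_*\left(\lambda\int_{\mathcal X}g_f^{-2/\beta}\,dx\right)^{\beta}}\qquad\text{and}\qquad\frac{d!\;t\,(\log\log t/\log t)^d}{2\lambda\int g_f^{-2}\,d\pi_{\rm eq}},$$
respectively. Here $C_*$ is explicit and $\pi_{\rm eq}$ is the equilibrium measure of $\mathcal X$ (Theorems 6.5 and 6.6).

## 2. Related Work

The closest work is Takemori et al. (2025). We use their objective, and our benchmark is a regularized version of their design problem. Optimal posterior exponents for finitely many arms were obtained by Russo (2016) and, for linear rewards, by Li et al. (2024). In the fixed-confidence setting with finitely many arms, Degenne & Koolen (2019) and Jourdan & Degenne (2022) showed that the recommended answer must itself be optimized. Poiani et al. (2025) extended this to infinitely many answers. Our rule of moving to the nearest near-optimal answer is adapted from their work.

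For continuous arm sets, Maiti et al. (2026) study the minimax complexity of linear bandits, and Vakili et al. (2021a) give instance-independent bounds for kernel bandits. Camilleri et al. (2021) use experimental design for kernel bandits, and Wilson (2024) uses the posterior error as a stopping criterion. Integrals of inverse gaps also govern certified Lipschitz optimization (Bachoc et al., 2021). To our knowledge, the optimal decay of $p_t$ was not known for any kernel of infinite rank.

Several of our tools are borrowed. The rounding step is a one-sided form of the barrier method of Batson et al. (2012); see Chkifa et al. (2026) for versions in reproducing kernel Hilbert spaces. Lemma A.1 follows ideas of Kiefer & Wolfowitz (1960) and the projection argument of Vakili et al. (2021b); see also Janz et al. (2026) on effective dimension. The Matérn upper bound uses equivalent kernels (Silverman, 1984). The link between polynomial optimal designs and the equilibrium measure is due to Bloom et al. (2010), and we use a theorem of Berman et al. (2011).

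## 3. Problem Formulation

**Gaussian Process Reward Model.** The arm set $\mathcal X$ is a compact metric space with at least two points. The reward $f$ is a centered Gaussian process with continuous paths and covariance $k$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, and put $\phi(x)=k(x,\cdot)$ and $\bar k=\max_xk(x,x)$. The *rank* of $k$ is $\dim\mathcal H$. Arms with equal features have equal rewards, so we take $\phi$ to be injective. Then $d_k(x,x')=\|\phi(x)-\phi(x')\|$ metrizes $\mathcal X$. Linear rewards correspond to $k(x,x')=x\cdot x'$.

**Sampling Rule.** In round $t$ the learner selects $x_t$ and observes $y_t=f(x_t)+\omega_t$, where the $\omega_t\sim\mathcal N(0,\lambda)$ are independent of each other and of $f$, and $\lambda>0$. Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ observations. Given $\mathcal F_t$, the process $f$ is Gaussian with mean $\mu_t$ and covariance $\langle\phi(x),\Sigma_t^{-1}\phi(x')\rangle$, where
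$$\Sigma_t=I+\lambda^{-1}\sum_{i\le t}\phi(x_i)\otimes\phi(x_i).$$
Under every sampling rule, $\mu_t$ almost surely converges uniformly, though not necessarily to $f$ (Bect et al., 2019, Propositions 2.6 and 2.9).

**Recommendation Rule and Objective.** The recommendation $\zeta_t\in\mathcal X$ is $\mathcal F_t$-measurable. Fix $\epsilon>0$ and let $\mathcal X^*(\epsilon)=\{x:f(x)>\max f-\epsilon\}$. The learner minimizes
$$p_t=P(\zeta_t\notin\mathcal X^*(\epsilon)\mid\mathcal F_t).$$

**Notations.** A design is an element of $\mathcal P(\mathcal X)$, the set of Borel probability measures on $\mathcal X$. For a design $\pi$ and a real $s>0$, let
$$V(\pi)=\lambda^{-1}\int\phi\otimes\phi\,d\pi,\qquad A_s(\pi)=I+sV(\pi),\qquad v_{s,\pi}(x)=\|\phi(x)\|^2_{A_s(\pi)^{-1}},$$
where $\|u\|_A^2=\langle u,Au\rangle$. For $h\in C(\mathcal X)$ and $\zeta\in\mathcal X$, let
$$\operatorname{osc}h=\max h-\min h,\qquad g_{\zeta,h}=\epsilon+h(\zeta)-h,\qquad g_h=\epsilon+\max h-h.$$
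We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. Constants in almost sure statements may be random.

## 4. Posterior Probability of Misidentification

### 4.1. Asymptotic Bound of the Posterior Probability

For a positive invertible operator $A$, a vector $u\in\mathcal H$ and $g\in C(\mathcal X)$, define
$$\Gamma(A;u,g)=\max_{\xi\in\mathcal X}\frac{\|\phi(\xi)-u\|_{A^{-1}}^2}{g(\xi)^2}$$
if $\min g>0$, and $\Gamma(A;u,g)=\infty$ otherwise. Put
$$W_s(u,g)=\min_{\pi\in\mathcal P(\mathcal X)}\Gamma(A_s(\pi);u,g),\qquad G_s=W_s(0,1).$$

**Optimization Objective.** Our benchmark at horizon $s$ is
$$\tau_s^*(h)=\min_{\zeta\in\mathcal X}\tau_s(h;\zeta),\qquad\text{where }\ \tau_s(h;\zeta)=W_s(\phi(\zeta),g_{\zeta,h}).\tag{1}$$
We measure a learner by its efficiency
$$\mathrm{Eff}_t=2\tau_t^*(f)\log(1/p_t).$$

**Lemma 4.1 (No rule beats the benchmark).** *All sampling and recommendation rules satisfy $\limsup_t\mathrm{Eff}_t\le1$ almost surely. If the rules are allowed to depend on a budget $T$, then $P(\mathrm{Eff}_T>1+\gamma)\to0$ for every $\gamma>0$.*

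The lemma requires neither consistency of $\mu_t$ nor convergence of $\zeta_t$.

### 4.2. Non-Asymptotic Bounds

Define the observable quantities
$$\Gamma_t=\Gamma(\Sigma_t;\phi(\zeta_t),g_{\zeta_t,\mu_t}),\qquad a_t=\min g_{\zeta_t,\mu_t},\qquad e_t=\mathbb E[\operatorname{osc}(f-\mu_t)\mid\mathcal F_t].$$

**Lemma 4.2.** *Let $\Phi$ be the standard normal distribution function. Then $p_t\ge\Phi(-\Gamma_t^{-1/2})$. If $e_t<a_t$, then also*
$$p_t\le\exp\left(-\frac{(1-e_t/a_t)^2}{2\Gamma_t}\right).$$

### 4.3. Choices of Recommendation Rules

For kernels of finite rank, define
$$\bar\tau(h;\zeta)=\min_\pi\ \sup_{s\ge1}\ s\,\Gamma(A_s(\pi);\phi(\zeta),g_{\zeta,h}),\qquad\bar\tau^*(h)=\min_\zeta\bar\tau(h;\zeta).$$
If $V(\pi)$ is invertible, the supremum equals $\Gamma(V(\pi);\phi(\zeta),g_{\zeta,h})$. Restricting to such designs leaves the infimum unchanged, since any design can be mixed with a small amount of a nonsingular one. Hence, for the linear kernel, $\bar\tau(f;\zeta)=\lambda\tau^*_{\mathcal X}(f;\zeta)$ in the notation of Takemori et al. Their normalization of the exponent corresponds to $\lambda=1$.

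**Lemma 4.3.** *Let $h\in C(\mathcal X)$ and $s\to\infty$.*

1. *In infinite rank, $sG_s\to\infty$, and every maximizer $z$ of $h$ satisfies $\tau_s^*(h)\sim\tau_s(h;z)\sim W_s(0,g_h)\asymp G_s$. These relations are uniform when $\operatorname{osc}h$ is bounded.*
2. *In finite rank, $s\tau_s(h;\zeta)\uparrow\bar\tau(h;\zeta)$ and $s\tau_s^*(h)\uparrow\bar\tau^*(h)\in(0,\infty)$.*
3. *In both cases $\tau_s^*(h)\to0$. Moreover, $\tau_s^*(h')/\tau_s^*(h)\to1$ as $s\to\infty$ and $\operatorname{osc}(h'-h)\to0$.*

So in infinite rank it is asymptotically optimal to recommend a maximizer. The value of one arm can then be learned to the required accuracy with a vanishing share of the budget.

## 5. An Algorithm for Minimizing the Error Probability

### 5.1. Proposed Method

**Designs for Many Horizons.** Epoch $j\ge1$ consists of rounds $n+1,\dots,2n$, where $n=2^j$. Its samples are still in use at later horizons. Given a vector $u_j$ and a gap function $g_j$, we therefore score a design by its discounted suboptimality over those horizons:
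$$R_j(\pi)=\max_{s\in\{n,n+1,\dots,n^2\}}\left(\frac ns\right)^2\left(\frac{\Gamma(A_s(\pi);u_j,g_j)}{W_s(u_j,g_j)}-1\right).\tag{2}$$

**Algorithm 1 (Multi-horizon design).** Play two arbitrary arms and fix any $z_0\in\mathcal X$. In epoch $j=1,2,\dots$, with $n=2^j$, recommend $\zeta_t=z_{j-1}$ and sample as follows.

1. Choose a reference arm $z_j$ and set $g_j=g_{z_j,\mu_n}$.
   - In infinite rank, take $z_j\in\operatorname{argmax}\mu_n$ and $u_j=0$.
   - In finite rank, take a point $z_j$ of $Z_j=\{\zeta:\bar\tau(\mu_n;\zeta)\le(1+1/j)\bar\tau^*(\mu_n)\}$ that is $d_k$-nearest to $z_{j-1}$, and set $u_j=\phi(z_j)$.
2. Find a design $\pi_j$ with $R_j(\pi_j)\le\min R_j+1/j$. Let $w_j=\Gamma(A_n(\pi_j);u_j,g_j)$.
3. Play $z_j$ for $m_j$ rounds, where $m_j=\min\{n,\lceil\sqrt{n/w_j}\rceil\}$ in infinite rank and $m_j=0$ in finite rank.
4. Fill the rest of the epoch using Algorithm 2 with input $(\pi_j,n)$.

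All selections are made measurably.

**Algorithm 2 (Rounding a design).** Given $(\pi,n)$, let $V=V(\pi)$ and $\eta=(1/n+\operatorname{Tr}VA_n(\pi)^{-1})^{1/2}$. If $\eta\ge1$, play arbitrary arms. Otherwise start from $B=\eta A_n(\pi)$ and repeat:

1. Set $B'=B-(1-\eta)V$.
2. Play a maximizer $x$ of $\dfrac{\langle\phi(x),B'^{-1}VB'^{-1}\phi(x)\rangle}{\lambda+\langle\phi(x),B'^{-1}\phi(x)\rangle}$.
3. Set $B=B'+\lambda^{-1}\phi(x)\otimes\phi(x)$.

**Lemma 5.1.** *There is a deterministic sequence $\eta_n\to0$ such that, for all $\pi$ and all $i\le n$, the first $i$ arms of Algorithm 2 satisfy*
$$\lambda^{-1}\sum_{l\le i}\phi(x_l)\otimes\phi(x_l)\succeq(i-2\eta_nn)_+V(\pi)-\eta_nI.$$

**Known Budget.** If the budget $T$ is known, run Algorithm 1 up to round $n=2^j$, where $j=\lfloor\frac12\log_2T\rfloor$, and compute $z_j$. Take a design $\pi$ attaining $\tau_T(\mu_n;z_j)$. Spend the remaining rounds on Algorithm 2 with input $(\pi,T)$, and recommend $z_j$.

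**Supplied Recommendation Rule.** Suppose the rank is finite and a rule $(\zeta_t)$ is supplied. In step 1 of Algorithm 1, take $z_j=\zeta_n$ if $\min g_{\zeta_n,\mu_n}\ge1/j$, and $z_j\in\operatorname{argmax}\mu_n$ otherwise. Keep $u_j=\phi(z_j)$ and recommend according to the supplied rule.

### 5.2. Computation Oracles

The design problems in (1), for fixed $\zeta$, and in (2) are convex in $V(\pi)$. Their subgradients are found by maximizing ratios of quadratic polynomials in $\phi(\xi)$. Linear optimization over $\{V(\pi)\}$ amounts to maximizing a quadratic form in $\phi(x)$. These are the two oracles of Takemori et al., applied to features. Designs are computed only at the start of an epoch, and Algorithm 2 makes one fractional oracle call per round.

The finite-rank choice of $z_j$ is an additional nonconvex problem, analogous to the furthest answer of Jourdan & Degenne (2022). It is not needed in infinite rank or when a recommendation rule is supplied. We make no claim about running time.

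## 6. Instance-Dependent Optimality of the Proposed Method

### 6.1. Main Result

**Definition 6.1.** A kernel is *stable* if it has finite rank or satisfies the following condition. For every continuous $g>0$ and every $L\ge1$, there are designs $\pi_n$ with
$$\sup_{n\le s\le Ln}\frac{\Gamma(A_s(\pi_n);0,g)}{W_s(0,g)}\longrightarrow1\qquad(n\to\infty).$$

**Theorem 6.2 (Instance-Dependent Optimality).** *Consider any Gaussian process prior as in Section 3.*

1. *Algorithm 1 satisfies $\liminf_t\mathrm{Eff}_t\ge1/5$ almost surely.*
2. *If the kernel is stable, Algorithm 1 almost surely satisfies*
$$\log p_t\sim-\frac1{2\tau_t^*(f)}.$$
3. *For every kernel, the known-budget version satisfies $\mathrm{Eff}_T\to1$ in probability.*

By Lemma 4.1, no choice of sampling and recommendation rules improves on parts 2 and 3.

**Corollary 6.3 (Exponential decay).** *The following hold almost surely.*

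1. *In finite rank, Algorithm 1 has $t^{-1}\log p_t\to-1/(2\bar\tau^*(f))$.*
2. *In finite rank, if a supplied recommendation rule converges to some $\zeta_\infty\in\mathcal X^*(\epsilon)$, then the corresponding version of Algorithm 1 has $t^{-1}\log p_t\to-1/(2\bar\tau(f;\zeta_\infty))$.*
3. *In infinite rank, all sampling and recommendation rules have $t^{-1}\log p_t\to0$.*

For the linear kernel, part 2 gives the conclusion of Takemori et al. (2025, Theorem 6.2) with no convergence rate and no nonsingularity assumption. Part 1 also optimizes over $\zeta_\infty$.

### 6.2. Convergence Analysis

Let $\bar\sigma_t=\max_{x,x'}\|\phi(x)-\phi(x')\|_{\Sigma_t^{-1}}$ be the largest posterior standard deviation of a difference of rewards. The first two parts of Theorem 6.2 rest on Lemma 4.2 and the next proposition.

**Proposition 6.4.** *Under Algorithm 1, almost surely $\bar\sigma_t\to0$, $\liminf_ta_t>0$ and $\limsup_t\Gamma_t/\tau_t^*(f)\le5$. For stable kernels the last bound holds with $1$ in place of $5$.*

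### 6.3. Sufficient Conditions for Stability and Explicit Rates

In the next two theorems $\mathcal X\subset\mathbb R^d$ is compact.

**Theorem 6.5 (Matérn-type kernels).** *Suppose $\mathcal X$ has positive volume and its boundary has volume zero. Let*
$$k(x,x')=(2\pi)^{-d}\int e^{iw\cdot(x-x')}S(w)\,dw,$$
*where $S$ is even, continuous and positive, and $|w|^{2\nu+d}S(w)\to c$ as $|w|\to\infty$ for some $\nu,c>0$. Put*
$$\beta=\frac{2\nu}{2\nu+d},\qquad C_*=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{dw}{1+|w|^{2\nu+d}/c}.$$
*Then $k$ is stable, and Algorithm 1 almost surely attains the optimal rate*
$$\lim_{t\to\infty}t^{-\beta}\log p_t=-\frac1{2C_*}\left(\lambda\int_{\mathcal X}g_f(x)^{-2/\beta}\,dx\right)^{-\beta}.$$

This covers the Matérn kernels of every smoothness $\nu>0$. For example, $k(x,x')=e^{-|x-x'|}$ on $[0,1]$ gives $\log p_t\sim-\big(t/(2\lambda\int_0^1g_f^{-4}dx)\big)^{1/2}$.

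Let $\pi_{\rm eq}$ be the pluripotential equilibrium measure of $\mathcal X$, normalized to mass one. For an interval it is the arcsine law.

**Theorem 6.6 (Squared exponential kernel).** *Suppose $\mathcal X$ has nonempty interior and $k(x,x')=\exp(-|x-x'|^2/(2l^2))$ with $l>0$. Then $k$ is stable, and Algorithm 1 almost surely attains the optimal rate*
$$\lim_{t\to\infty}\frac1t\left(\frac{\log t}{\log\log t}\right)^d\log p_t=-\frac{d!}{2\lambda\int g_f^{-2}\,d\pi_{\rm eq}}.$$

Part 2 of Theorem 6.2 cannot be extended to all kernels, by any algorithm.

**Proposition 6.7.** *There are a prior as in Section 3 and a constant $c_1<1$ such that all sampling and recommendation rules satisfy $\liminf_t\mathrm{Eff}_t\le c_1$ almost surely.*

## 7. Concluding Remarks

### 7.1. Conclusion

For every Gaussian process prior with continuous paths, the design value (1) determines the best decay of the posterior error. A single algorithm that does not know the budget attains the exact constant for linear, Matérn and squared exponential kernels.

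### 7.2. Limitations and Future Work

Our optimality results are asymptotic, concern a fixed $\epsilon$, and hold under the prior. We have not run experiments or bounded the running time. The best efficiency that can be guaranteed for all kernels without knowing the budget lies in $[1/5,1)$, and its value remains open.

## A. Proofs

### A.1. Overview of the Proofs

Appendices A.2 and A.3 study the deterministic design problem. Appendix A.4 relates it to the posterior error, and Appendix A.5 analyzes the rounding. Appendix A.6 proves the main theorem and its corollary. Appendices A.7–A.9 prove the results of Section 6.3.

### A.2. Some Lemmas on Designs

We use four elementary facts.

**(E1) Scaling.** For $a\ge1$ we have $A_s(\pi)\preceq A_{as}(\pi)\preceq aA_s(\pi)$. Hence $\Gamma(A_s(\pi);u,g)$, $W_s$, $\tau_s$ and $\tau_s^*$ are nonincreasing in $s$, and nondecreasing after multiplication by $s$.

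**(E2) Perturbation.** Both $\|g_{\zeta,h}-g_{\zeta,h'}\|_\infty$ and $\|g_h-g_{h'}\|_\infty$ are at most $\operatorname{osc}(h-h')$. If $\min g>0$ and $\|g'-g\|_\infty\le a\min g$ with $a<1$, then for all $A$ and $u$,
$$(1+a)^{-2}\le\Gamma(A;u,g')/\Gamma(A;u,g)\le(1-a)^{-2}.$$

**(E3) Convexity.** The function $\|u\|^2_{A^{-1}}=\sup_h\{2\langle h,u\rangle-\langle h,Ah\rangle\}$ is jointly convex in $(u,A)$.

**(E4) Compactness.** The space $\mathcal P(\mathcal X)$ is weakly compact, and $\pi\mapsto V(\pi)$ is continuous in norm. The function $(\zeta,\pi)\mapsto\Gamma(A_s(\pi);\phi(\zeta),g_{\zeta,h})$ is lower semicontinuous. Indeed, it is the supremum over $\xi$ of
$$\|\phi(\xi)-\phi(\zeta)\|^2_{A_s(\pi)^{-1}}\big/(g_{\zeta,h}(\xi))_+^2,$$
and the numerator and denominator are continuous and never vanish together. So the minima in Section 4 are attained, and $\bar\tau(h;\cdot)$ is lower semicontinuous. The minima are positive because $\mathcal X$ has at least two points.

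The number $v_{s,\pi}(x)$ is the best constant in the inequality
$$h(x)^2\le v_{s,\pi}(x)\left(\|h\|^2+\frac s\lambda\int h^2d\pi\right),\qquad h\in\mathcal H.\tag{3}$$
For $\alpha\in L^2(\pi)$, write $h(x)=\langle h,\phi(x)-\int\alpha\phi\,d\pi\rangle+\int\alpha h\,d\pi$. The Cauchy–Schwarz inequality then gives
$$v_{s,\pi}(x)\le\Big\|\phi(x)-\int\alpha\phi\,d\pi\Big\|^2+\frac\lambda s\int\alpha^2d\pi.\tag{4}$$

**Lemma A.1.**

1. *For every design $\pi$ and finite-dimensional subspace $E\subset\mathcal H$,*
$$\int v_{s,\pi}\,d\pi\le\frac{\lambda\dim E}s+\int\operatorname{dist}(\phi,E)^2\,d\pi.$$
2. *For every nonempty compact $B\subset\mathcal X$, continuous $g>0$ and $s>0$, some $\pi\in\mathcal P(B)$ satisfies $\max_Bv_{s,\pi}g^{-2}=\int v_{s,\pi}g^{-2}d\pi$.*
3. *We have $G_s\le\sup_\pi\int v_{s,\pi}d\pi\to0$. In finite rank $G_s\le\lambda\dim\mathcal H/s$. In infinite rank $sG_s\to\infty$.*

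*Proof.* Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $V(\pi)$. Then $\int v_{s,\pi}d\pi=\lambda\sum_la_l/(1+sa_l)$. Each of the first $\dim E$ summands is at most $1/s$. By Ky Fan's principle, $\lambda\sum_{l>\dim E}a_l\le\int\operatorname{dist}(\phi,E)^2d\pi$. This proves part 1.

The correspondence $\pi\mapsto\operatorname{argmax}_{\pi'\in\mathcal P(B)}\int v_{s,\pi}g^{-2}d\pi'$ on the compact convex set $\mathcal P(B)$ has a closed graph and nonempty convex values. It therefore has a fixed point (Glicksberg, 1952), which proves part 2.

The upper bounds in part 3 follow from parts 1 and 2 and the compactness of $\phi(\mathcal X)$. For the lower bound, fix an $r$-dimensional $E\subset\mathcal H$ and a constant $C_E$ with $\|h\|^2\le C_E\|h\|_\infty^2$ on $E$. For any $\pi$ there is $h\in E$ with $\|h\|_\infty=1$ and $\int h^2d\pi\le1/r$. This is clear if the $L^2(\pi)$ seminorm is degenerate on $E$. Otherwise, take an $L^2(\pi)$-orthonormal basis $(h_l)$ and a point $x$ with $\sum_lh_l(x)^2\ge r$, and normalize $\sum_lh_l(x)h_l$. Now (3) gives $G_s\ge(C_E+s/(\lambda r))^{-1}$. Thus $\liminf sG_s\ge\lambda r$ for every $r$. □

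### A.3. Proof of Lemma 4.3

Taking $\zeta$ to be a maximizer of $h$ shows that
$$\tau_s^*(h)\le4G_s/\epsilon^2\to0.\tag{5}$$

**Infinite rank.** Fix $\gamma\in(0,1)$. Given $\pi$ and $\zeta$, let $A=A_s(\pi)+\gamma s\lambda^{-1}\phi(\zeta)\otimes\phi(\zeta)$. This operator has the form $A_{(1+\gamma)s}(\pi')$, and $\|\phi(\zeta)\|^2_{A^{-1}}\le\lambda/(\gamma s)$. Since $A\succeq A_s(\pi)$, $g_{\zeta,h}\le g_h$ and $g_h\ge\epsilon$, the triangle inequality gives
$$\tau_s^*(h)^{1/2}\ge W_{(1+\gamma)s}(0,g_h)^{1/2}-\epsilon^{-1}\sqrt{\lambda/(\gamma s)}.$$
In the other direction, put mass $\gamma$ on $z$ and mass $1-\gamma$ on a design attaining $W_{(1-\gamma)s}(0,g_h)$. This gives
$$\tau_s(h;z)^{1/2}\le W_{(1-\gamma)s}(0,g_h)^{1/2}+\epsilon^{-1}\sqrt{\lambda/(\gamma s)}.$$
We have $G_s/(\epsilon+\operatorname{osc}h)^2\le W_s(0,g_h)\le G_s/\epsilon^2$ and $sG_s\to\infty$, so the additive terms are negligible. Using (E1) and letting $\gamma\to0$ proves part 1. Part 3 then follows from (E2).

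**Finite rank.** For an increasing family of lower semicontinuous functions on a compact space, the minima increase to the minimum of the supremum. Together with (E1), (E4) and (5), this proves part 2. It also gives $\bar\tau^*(h)\le C_0/2$, where $C_0=8\lambda\dim\mathcal H/\epsilon^2$. Part 3 is contained in the next lemma. □

**Lemma A.2.** *Let the rank be finite and fix $h\in C(\mathcal X)$. There is $c_h>0$ such that $\min g_{\zeta,h'}\ge c_h$ whenever $\operatorname{osc}(h'-h)\le\epsilon/4$ and $\tau_1(h';\zeta)\le C_0$. Moreover, as $\operatorname{osc}(h'-h)\to0$, each of*
$$\frac{\bar\tau(h';\zeta)}{\bar\tau(h;\zeta)},\qquad\frac{\tau_s^*(h')}{\tau_s^*(h)},\qquad\frac{\bar\tau^*(h')}{\bar\tau^*(h)}$$
*equals $1+O(\operatorname{osc}(h'-h))$. This holds uniformly in $s\ge1$ and in those $\zeta$ for which $\min\{\tau_1(h;\zeta),\tau_1(h';\zeta)\}\le C_0$.*

*Proof.* Suppose $\min g_{\zeta,h'}<\epsilon/2$, and let $\xi$ maximize $h'$. Then $h(\xi)-h(\zeta)>\epsilon/4$. By uniform continuity, $d_k(\xi,\zeta)\ge\rho$ for some $\rho>0$ depending only on $h$ and $\epsilon$. Therefore
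$$C_0\ge\tau_1(h';\zeta)\ge\frac{\rho^2}{(1+\bar k/\lambda)(\min g_{\zeta,h'})^2},$$
which proves the first claim. The second follows from (E2). Here we use $\tau_1\le s\tau_s\le\bar\tau$, which shows that the minimizers defining $\tau_s^*$ and $\bar\tau^*$ all satisfy $\tau_1\le C_0$. □

### A.4. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.2.* Condition on $\mathcal F_t$. Put $g=g_{\zeta_t,\mu_t}$ and $Y(\xi)=(f-\mu_t)(\xi)-(f-\mu_t)(\zeta_t)$. The recommendation is wrong exactly when $Y(\xi)\ge g(\xi)$ for some $\xi$. The variable $Y(\xi)$ is centered Gaussian with variance $\|\phi(\xi)-\phi(\zeta_t)\|^2_{\Sigma_t^{-1}}$. If $a_t\le0$, then $p_t\ge1/2$. Otherwise, the point $\xi$ attaining $\Gamma_t$ gives the lower bound.

The Borell–TIS inequality (Adler & Taylor, 2007, Theorem 2.1.1) states that a bounded centered Gaussian process $X$ with maximal variance $\sigma^2$ satisfies $P(\sup X\ge\mathbb E\sup X+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$. Apply it to $X=Y/g$. Its maximal variance is $\Gamma_t$, and its expected supremum is at most $e_t/a_t$. □

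**Lemma A.3.** *There is a deterministic nondecreasing function $\Psi$ with $\Psi(0+)=0$ such that $e_t\le\Psi(\bar\sigma_t)$ under every sampling rule. On the event $\{\bar\sigma_t\to0\}$, almost surely $\operatorname{osc}(f-\mu_t)\to0$.*

*Proof.* Let $q_r(h)=\max\{|h(x)-h(x')|:d_k(x,x')\le r\}$. Given $\mathcal F_t$, the residual $f-\mu_t$ has the same law as in the nonadaptive experiment with the same arms. In that experiment, $f$ is the sum of the residual and an independent centered process. Jensen's inequality gives $\mathbb E[q_r(f-\mu_t)\mid\mathcal F_t]\le\mathbb Eq_r(f)$. Using an $r$-net with $M_r$ points, we obtain
$$e_t\le\inf_{r>0}\{2\mathbb Eq_r(f)+M_r\bar\sigma_t\}=:\Psi(\bar\sigma_t).$$
Since $\mathbb E\|f\|_\infty<\infty$, dominated convergence gives $\mathbb Eq_r(f)\to0$ as $r\to0$. Hence $\Psi(0+)=0$.

By the conditional Markov inequality, for all $a,\eta>0$,
$$P\big(\bar\sigma_t<\eta,\ \operatorname{osc}(f-\mu_t)>a\big)\le\Psi(\eta)/a.\tag{6}$$
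So $\operatorname{osc}(f-\mu_t)$ tends to zero in probability on $\{\bar\sigma_t\to0\}$. It also converges almost surely because $\mu_t$ does. Its limit on that event is therefore zero. □

*Proof of Lemma 4.1.* Fix $\gamma>0$. We identify two situations in which $\mathrm{Eff}_t\le1+\gamma$ for large $t$.

(a) Suppose $\operatorname{osc}(f-\mu_t)\le a$. The operator $\Sigma_t$ has the form $A_t(\pi)$, so $\Gamma_t\ge\tau_t^*(\mu_t)$. By Lemma 4.3, this is at least $\tau_t^*(f)/(1+\gamma/2)$ if $a$ is small and $t$ is large, with thresholds depending only on $f$ and $\gamma$. The claim follows from Lemma 4.2 and $-\log\Phi(-y)\sim y^2/2$.

(b) Suppose $\bar\sigma_t\ge\eta$ and $\operatorname{osc}\mu_t\le M$. Then $\Gamma_t\ge\eta^2/(4(\epsilon+M)^2)$. Hence $\log(1/p_t)$ is bounded in terms of $\eta$ and $M$, while $\tau_t^*(f)\to0$.

For a fixed rule, $\bar\sigma_t$ is nonincreasing and $\operatorname{osc}\mu_t$ is almost surely bounded. If $\bar\sigma_t\to0$, then (a) eventually applies by Lemma A.3. Otherwise (b) applies, and in fact $\mathrm{Eff}_t\to0$.

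For rules depending on $T$, use (6) and $\mathbb E\operatorname{osc}\mu_T\le\mathbb E\operatorname{osc}f$. The probability that neither situation occurs is at most $\Psi(\eta)/a+\mathbb E[\operatorname{osc}f]/M$. Let $T\to\infty$, then $\eta\to0$ and $M\to\infty$, and finally $a\to0$. □

### A.5. Proof of Lemma 5.1

Let $\eta_n$ be the supremum of $\eta$ over all designs. Since $\operatorname{Tr}VA_n(\pi)^{-1}=\lambda^{-1}\int v_{n,\pi}d\pi$, Lemma A.1 gives $\eta_n\to0$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$ and put $b=1-\eta$.

We show by induction that $B$ stays positive and invertible with $\operatorname{Tr}VB^{-1}\le\eta$. This holds initially. Let $(a_l)$ be the eigenvalues of $B^{-1/2}VB^{-1/2}$, so that $\sum a_l\le\eta$. Then $B'$ is positive and invertible. The eigenvalues of $B'^{-1/2}VB'^{-1/2}$ are $a_l'=a_l/(1-ba_l)$, and they satisfy
$$\sum a_l'\le\frac\eta{1-\eta},\qquad\sum(a_l'-a_l)=b\sum a_la_l'\le b\sum a_l'^2.$$

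By the Sherman–Morrison formula, adding $\lambda^{-1}\phi(x)\otimes\phi(x)$ to $B'$ lowers $\operatorname{Tr}VB'^{-1}$ by exactly the ratio in step 2. The $\pi$-average of its numerator is $\lambda\sum a_l'^2$. The $\pi$-average of its denominator is $\lambda(1+\sum a_l')\le\lambda/b$. So the maximal ratio is at least $b\sum a_l'^2$, which closes the induction.

Positivity of $B$ after $i$ steps means that
$$\lambda^{-1}\sum_{l\le i}\phi(x_l)\otimes\phi(x_l)\succeq(bi-\eta n)V-\eta I\succeq(i-2\eta_nn)V-\eta_nI.$$
The left side is also positive semidefinite, which allows us to take the positive part. □

### A.6. Proofs of Proposition 6.4, Theorem 6.2 and Corollary 6.3

*Proof of Proposition 6.4.* Throughout, $n=2^j$ and all statements hold almost surely.

**Step 1: consistency.** By (E1), every design satisfies
$$\frac{\Gamma(A_s(\pi);u_j,g_j)}{W_s(u_j,g_j)}\le\frac sn\cdot\frac{\Gamma(A_n(\pi);u_j,g_j)}{W_n(u_j,g_j)}\qquad(s\ge n).\tag{7}$$
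A design that is optimal at horizon $n$ therefore has $R_j\le\sup_{a\ge1}(a-1)/a^2=1/4$. The term $s=n$ in (2) now gives
$$w_j\le(5/4+1/j)\,W_n(u_j,g_j).\tag{8}$$

The functions $g_j$ are uniformly bounded because $\mu_t$ converges. In infinite rank $g_j\ge\epsilon$, so $w_j\asymp G_n$. It follows that $m_j=o(n)$ and $m_jG_n\to\infty$. In finite rank,
$$W_n(u_j,g_j)\le\bar\tau(\mu_n;z_j)/n\le C_0/n.$$
In both cases Lemma 5.1 yields
$$\Sigma_{2n}\succeq(1-o(1))A_n(\pi_j).\tag{9}$$
Thus $\bar\sigma_{2n}^2=O(w_j)\to0$, and Lemma A.3 gives $\operatorname{osc}(f-\mu_t)\to0$.

**Step 2: the reference arms.** Fix an integer $L\ge1$. We claim that, as $j\to\infty$, uniformly over rounds $t$ in epoch $j$ and indices $j-L\le i\le j$:

- (F1) $\min g_j$ stays bounded away from zero, and $g_i/g_{\zeta_t,\mu_t}\to1$ uniformly on $\mathcal X$.
- (F2) $W_s(u_j,g_j)\sim\tau_s(\mu_n;z_j)\sim\tau_s^*(f)$, uniformly in $s\ge n$.
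- (F3) $\|u_i-\phi(\zeta_t)\|^2_{\Sigma_t^{-1}}=o(\tau_t^*(f))$.

In infinite rank, $g_j=g_{\mu_n}\to g_f$ uniformly. So (F1) and (F2) follow from (E2) and Lemma 4.3. The arm $\zeta_t=z_{j-1}$ has been played at least $m_{j-1}$ times, so the left side of (F3) is at most $\lambda/m_{j-1}=o(G_t)$.

Now suppose the rank is finite. Choose a basis of $\operatorname{span}\{\phi(x)-\phi(x')\}$ that consists of such differences. Expanding in this basis gives a constant $C$ with
$$\|\phi(x)-\phi(x')\|_{A^{-1}}\le C\,d_k(x,x')\max_{\xi,\xi'}\|\phi(\xi)-\phi(\xi')\|_{A^{-1}}\tag{10}$$
for all $A,x,x'$. Since $f-\mu_t$ is linear in $\phi$, the same expansion gives $e_t=O(\bar\sigma_t)$. By Step 1, $\bar\sigma_t=O(t^{-1/2})$. Markov's inequality gives $P(\operatorname{osc}(f-\mu_n)>j^2e_n)\le j^{-2}$, so the Borel–Cantelli lemma yields
$$\operatorname{osc}(f-\mu_n)=O(j^22^{-j/2})=o(1/j).$$

Let $Z=\operatorname{argmin}\bar\tau(f;\cdot)$. By Lemma A.2, eventually $Z\subset Z_j$ and $\min g_j\ge c_f$. The same lemma shows that $\bar\tau(\mu_n;z_j)$ and $\bar\tau(f;z_j)$ both tend to $\bar\tau^*(f)$. By lower semicontinuity and compactness, $d_k(z_j,Z)\to0$. The nearest-point rule then gives
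$$d_k(z_j,z_{j-1})\le d_k(z_{j-1},Z)\to0.$$
This proves (F1) and, with (10), also (F3). Finally, for $s\ge n$,
$$n\tau_n^*(\mu_n)\le s\tau_s(\mu_n;z_j)\le\bar\tau(\mu_n;z_j).\tag{11}$$
Both ends tend to $\bar\tau^*(f)$, which proves (F2).

**Step 3: arbitrary kernels.** By (F1), $\liminf a_t>0$. Let $t$ lie in epoch $j$, so that $t\le4(n/2)$. Applying (8), (9) and (F2) to epoch $j-1$, and then (E1), gives
$$\Gamma(\Sigma_t;u_{j-1},g_{j-1})\le(5/4+o(1))\,\tau^*_{n/2}(f)\le(5+o(1))\,\tau_t^*(f).$$
By (F1), (F3) and the triangle inequality, $\Gamma_t$ obeys the same final bound.

**Step 4: stable kernels.** We first show that $R_j(\pi_j)\to0$. In finite rank, a design attaining $\bar\tau(\mu_n;z_j)$ has $R_j=o(1)$ by (11). In infinite rank, take the designs of Definition 6.1 for $g_f$ and $L$. By (E2), the terms of (2) with $s\le Ln$ are $o(1)$. By (7), the other terms are at most $(1+o(1))/L$. Since $L$ is arbitrary, $\min R_j\to0$.

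Fix $L$ again, and let $t$ lie in epoch $j$. For $j-L\le i\le j$, let $t_i$ be the number of rounds spent in step 4 of epoch $i$ up to time $t$. Put $t_i'=(t_i-2\eta_{2^i}2^i)_+$. Then $\sum_it_i'\ge(1-2^{-L}-o(1))t$. With the weights $\theta_i=t_i'/\sum_lt_l'$, Lemma 5.1 gives
$$\Sigma_t\succeq(1-2^{-L}-o(1))\sum_i\theta_iA_t(\pi_i).$$
For large $j$, the horizon $t$ occurs in the maximum defining $R_i$, and $t/2^i\le2^{L+1}$. Hence, by (F2),
$$\Gamma(A_t(\pi_i);u_i,g_i)\le\big(1+4^{L+1}R_i(\pi_i)\big)W_t(u_i,g_i)=(1+o(1))\,\tau_t^*(f).$$
Let $\bar u=\sum_i\theta_iu_i$. By (E3) and (F1), uniformly in $\xi$,
$$\|\phi(\xi)-\bar u\|^2_{\Sigma_t^{-1}}\le\frac{1+o(1)}{1-2^{-L}}\,\tau_t^*(f)\,g_{\zeta_t,\mu_t}(\xi)^2.$$
By (F3) we may replace $\bar u$ with $\phi(\zeta_t)$. Letting $L\to\infty$ completes the proof. □

*Proof of Theorem 6.2.* Proposition 6.4 and Lemma A.3 give $e_t/a_t\to0$. By Lemma 4.2, $\log(1/p_t)\ge(1-o(1))/(2\Gamma_t)$. Parts 1 and 2 follow from Proposition 6.4 and Lemma 4.1.

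For part 3, use one run of Algorithm 1 as the first stage for all budgets $T$. Since $n\le\sqrt T$, Lemma 5.1 gives $\Sigma_T\succeq(1-o(1))A_T(\pi)$. By (F2),
$$\Gamma(\Sigma_T;\phi(z_j),g_j)\le(1+o(1))\,\tau_T^*(f).$$
Also $\bar\sigma_T\le\bar\sigma_n\to0$. Therefore $e_T\to0$, and $\operatorname{osc}(f-\mu_T)\to0$ in probability by (6). By (E2) and (F1), $g_{z_j,\mu_T}/g_j\to1$ uniformly, in probability. Lemmas 4.2 and 4.1 finish the proof. □

*Proof of Corollary 6.3.* Parts 1 and 3 follow from Theorem 6.2 and Lemmas 4.1 and 4.3.

For part 2, we have $\min g_j\ge\min\{\epsilon,1/j\}$, so $W_n(u_j,g_j)=O(j^2/n)$. Step 1 still gives $\bar\sigma_t\to0$ and $\operatorname{osc}(f-\mu_t)\to0$. Thus $z_j=\zeta_n$ eventually, and $g_j$ converges uniformly to $g_\infty=g_{\zeta_\infty,f}>0$. Repeating Step 1 now gives $\bar\sigma_t^2=O(1/t)$.

By (10) and (E2), uniformly in $A$,
$$\Gamma(A;\phi(\zeta_t),g_{\zeta_t,\mu_t})\sim\Gamma(A;\phi(\zeta_\infty),g_\infty).\tag{12}$$
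So (F1)–(F3) hold with $\tau_s(f;\zeta_\infty)\sim\bar\tau(f;\zeta_\infty)/s$ in place of $\tau_s^*(f)$. A design attaining $\bar\tau(f;\zeta_\infty)$ has $R_j\to0$. Step 4 then gives $\limsup t\Gamma_t\le\bar\tau(f;\zeta_\infty)$. The matching lower bound follows from (12), since $\Sigma_t$ has the form $A_t(\pi)$. Both bounds of Lemma 4.2 now give the stated limit. □

### A.7. Proof of Theorem 6.5

Fix a continuous $g>0$, and let $H=\int_{\mathcal X}g^{-2/\beta}dx$. By Lemma 4.3 and Theorem 6.2, it suffices to prove stability and
$$W_s(0,g)\sim C_*(\lambda H/s)^\beta.\tag{13}$$

We regard $\mathcal H$ as the closed span of $\phi(\mathcal X)$ in the RKHS of $k$ on $\mathbb R^d$. The squared norm in the latter space is $(2\pi)^{-d}\int|\hat h|^2/S$. Projecting onto $\mathcal H$ shows that (3) and Lemma A.1(1) remain valid for functions and subspaces of this larger space.

Let $\pi_g$ be the design with density $g^{-2/\beta}/H$. Put
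$$\kappa(w)=\frac1{1+|w|^{2\nu+d}/c},\qquad\ell=(\lambda H/s)^{1/(2\nu+d)},\qquad b(x)=\ell\,g(x)^{1/\nu}.$$
The density of $\pi_g$ equals $(\lambda/s)\,b^{-2\nu-d}$, and the right side of (13) is $C_*\ell^{2\nu}$.

**Lower bound.** Take a real $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$, and let $h_x(y)=\psi((y-x)/b(x))$. Since $1/S(w)\le C(1+|w|^{2\nu+d})$, dominated convergence gives, uniformly in $x\in\mathcal X$,
$$\|h_x\|^2=b(x)^{-2\nu}(\mathcal E+o(1)),\qquad\mathcal E=(2\pi)^{-d}c^{-1}\int|w|^{2\nu+d}|\hat\psi|^2dw.$$
Substituting $x=y-b(y)w$ and using the uniform continuity of $g$ and $\psi$ gives, uniformly in $y\in\mathcal X$,
$$\int_{\mathcal X}b(x)^{-d}h_x(y)^2dx\le\|\psi\|_2^2+o(1).$$

Let $\pi$ attain $W=W_s(0,g)$. By (3),
$$\frac1{Wg(x)^2}\le\|h_x\|^2+\frac s\lambda\int h_x^2\,d\pi.$$
Multiply by $b(x)^{-d}$ and integrate over $\mathcal X$. Since $g^{-2}=\ell^{2\nu}b^{-2\nu}$ and $\int_{\mathcal X}b^{-2\nu-d}dx=s/\lambda$, we obtain
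$$\frac{\ell^{2\nu}}W\le\mathcal E+\|\psi\|_2^2+o(1)=(2\pi)^{-d}\int\frac{|\hat\psi|^2}\kappa\,dw+o(1).$$
The last integral is a squared norm on the Sobolev space of order $\nu+d/2$. In that space $C_c^\infty$ is dense and evaluation at $0$ is continuous. The function with Fourier transform $\kappa/C_*$ has value $1$ at the origin and squared norm $1/C_*$. Approximating it by $\psi$ proves the lower bound in (13).

**Upper bound away from the boundary.** Fix $\rho>0$ and let $B_\rho=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)\le\rho\}$. Let $K$ be a real even Schwartz function with $\hat K=1$ near $0$. For $x\in\mathcal X\setminus B_\rho$, apply (4) to $\pi_g$, with $\alpha$ defined by
$$\alpha(y)\,\pi_g(dy)=b(x)^{-d}K\big((y-x)/b(x)\big)\mathbf 1_{\mathcal X}(y)\,dy.$$
The second term of (4) is at most $b(x)^{2\nu}(\|K\|_2^2+o(1))$, by the uniform continuity of $g$.

Dropping the indicator changes $\int\alpha\phi\,d\pi_g$ by at most $\bar k^{1/2}\int_{|y|>\rho/b(x)}|K|=o(\ell^\nu)$ in norm. Without the indicator, the first term of (4) is
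$$(2\pi)^{-d}\int|1-\hat K(b(x)w)|^2S(w)\,dw.$$
Since $S(w)\le C|w|^{-2\nu-d}$, rescaling and dominated convergence give $v_{s,\pi_g}(x)\le b(x)^{2\nu}(J(K)+o(1))$ uniformly in $x$, where
$$J(K)=(2\pi)^{-d}\int\Big(c|w|^{-2\nu-d}(1-\hat K)^2+\hat K^2\Big)dw.$$

When $\hat K=\kappa$, the integrand equals $\kappa$. To approximate this choice, let $0\le\chi\le1$ be a smooth, radial, compactly supported function equal to $1$ near $0$. Take
$$\hat K(w)=\chi(w/M)\big[\kappa(w)+(1-\kappa(w))\chi(Mw)\big].$$
For large $M$ we have $\kappa\le\hat K\le1$ on the unit ball and $0\le\hat K\le\kappa$ outside it. Dominated convergence gives $J(K)\to C_*$ as $M\to\infty$. Therefore
$$v_{s,\pi_g}(x)\le(C_*+o(1))(\lambda H/s)^\beta g(x)^2\quad\text{uniformly on }\mathcal X\setminus B_\rho.\tag{14}$$

**The boundary layer and stability.** Fix $L\ge1$, $\gamma\in(0,1)$, $\theta>0$ and an integer $q>\max\{\nu,1\}$. Cover $B_\rho$ by grid cubes of side $a=\theta n^{-1/(2\nu+d)}$. Since $B_\rho$ is compact, $(\operatorname{vol}B_\rho+o(1))a^{-d}$ cubes suffice.

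On each cube, use tensor-product Lagrange interpolation with $q^d$ equispaced nodes. This reproduces polynomials of degree less than $q$ and has a Lebesgue constant depending only on $q$ and $d$. Its error on $x\mapsto e^{iw\cdot x}$ is therefore at most $C\min\{1,|aw|^q\}$. Let $E$ be the span of the features of all the nodes. For $x\in B_\rho$,
$$\operatorname{dist}(\phi(x),E)^2\le C\int\min\{1,|aw|^{2q}\}\,|w|^{-2\nu-d}dw\le C'a^{2\nu}.$$
Parts 1 and 2 of Lemma A.1 now give a design $\pi_n'$ on $B_\rho$ with
$$\max_{B_\rho}v_{\gamma n,\pi_n'}\le C''n^{-\beta}\left(\frac{\lambda\operatorname{vol}B_\rho}{\gamma\theta^d}+\theta^{2\nu}+o(1)\right),$$
where $C''$ does not depend on $\gamma$, $\theta$ or $\rho$.

The boundary has volume zero, so $\operatorname{vol}B_\rho\to0$ as $\rho\to0$. Choose $\theta$ and then $\rho$ so small that this bound is eventually below $C_*(\lambda H/(Ln))^\beta\min g^2$. By (14) and (E1), the mixture $\pi_n=(1-\gamma)\pi_g+\gamma\pi_n'$ satisfies
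$$\Gamma(A_s(\pi_n);0,g)\le\frac{C_*+o(1)}{1-\gamma}(\lambda H/s)^\beta\qquad\text{uniformly for }n\le s\le Ln.$$
Since $\gamma$ is arbitrary, this proves (13) and stability. □

### A.8. Proof of Theorem 6.6

We use the following consequence of Berman et al. (2011, Theorem C).

**Fact.** *Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, and let $\vartheta_n\in\mathcal P(\mathcal X)$. Define $\varrho_n(x)=\sup_PP(x)^2/\int P^2d\vartheta_n$, where the supremum runs over nonzero polynomials of degree at most $n$. If $\max_{\mathcal X}\varrho_n=e^{o(n)}$, then the probability measures $\binom{n+d}d^{-1}\varrho_n\vartheta_n$ converge weakly to $\pi_{\rm eq}$.*

Their theorem applies to non-pluripolar compact sets, which include our $\mathcal X$. Its hypothesis concerns the unit balls of $L^2(\vartheta_n)$ and $L^\infty(\mathcal X)$ among polynomials of degree at most $n$. The logarithm of the ratio of their volumes must be $o\big(n\binom{n+d}d\big)$. This holds here because the first ball lies between the second and its $e^{o(n)}$-dilate.

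The equilibrium measure commutes with dilations, so we may take $l=1$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Let $E_n$ be the span of those with $|\alpha|\le n$. Put
$$n_s=\frac{\log s}{\log\log s},\qquad N_s=\frac{n_s^d}{d!},\qquad\delta_s=(\log\log s)^{-1/2},\qquad n_\pm=\lfloor(1\pm\delta_s)n_s\rfloor.$$
Then $\dim E_{n_\pm}\sim N_s$. For each fixed $C>0$, Stirling's formula gives
$$C^{n_\pm}\,n_\pm!=s^{1\pm\delta_s(1+o(1))}.\tag{15}$$
For large $s$ and all $x\in\mathcal X$, it follows that
$$\operatorname{dist}(\phi(x),E_{n_+})^2\le\frac{|x|^{2n_++2}}{(n_++1)!}\le\frac1s.$$
Lemma A.1 therefore yields
$$\sup_\pi\int v_{s,\pi}\,d\pi\le(1+o(1))\,\lambda N_s/s.\tag{16}$$

**Lemma A.4.** *If the designs $(\pi_s)$ satisfy $\max v_{s,\pi_s}=O(N_s/s)$ as $s\to\infty$, then $\frac s{\lambda N_s}v_{s,\pi_s}\pi_s\to\pi_{\rm eq}$ weakly.*

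*Proof.* Let $n=n_-$ and $h=e^{-|x|^2/2}\sum_\alpha c_\alpha x^\alpha\in E_n$. The set $\mathcal X$ contains a cube. Bernstein's growth inequality for polynomials in each variable, followed by Parseval's identity on the complex unit torus, gives $\sum c_\alpha^2\le C^n\|h\|_\infty^2$. By (15),
$$\|h\|^2=\sum_\alpha\alpha!\,c_\alpha^2\le s^{1-\delta_s/2}\|h\|_\infty^2.$$
Combining this with (3) and the hypothesis gives
$$\|h\|^2\le O(s^{-\delta_s/2}N_s)\left(\|h\|^2+\frac s\lambda\int h^2d\pi_s\right).$$
The prefactor tends to zero, so $\|h\|^2=o(s)\int h^2d\pi_s$ uniformly on $E_n$. Using (3) again,
$$Q_s(x):=\sup_{0\ne h\in E_n}\frac{h(x)^2}{\int h^2d\pi_s}\le(1+o(1))\frac s\lambda v_{s,\pi_s}(x)=O(n^d).\tag{17}$$

Let $\vartheta$ be the probability measure proportional to $e^{-|x|^2}\pi_s$. Its function $\varrho_n$ is within constant factors of $Q_s$, and $\varrho_n\vartheta=Q_s\pi_s$. The Fact gives $Q_s\pi_s/\dim E_n\to\pi_{\rm eq}$. It applies along every sequence $s\to\infty$, because $n_-$ takes all large integer values and so any subsequence of distinct degrees can be completed.

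By (17), the measure in the lemma dominates $1-o(1)$ times the probability measure $Q_s\pi_s/\dim E_n$. By (16), its mass is at most $1+o(1)$. The two measures therefore have the same limit. □

Fix a continuous $g>0$. The designs of Lemma A.1(2) satisfy
$$\Gamma(A_s(\pi_s);0,g)=\int v_{s,\pi_s}g^{-2}d\pi_s,$$
which is $O(N_s/s)$ by (16). So Lemma A.4 applies to them and gives the upper bound in
$$W_s(0,g)\sim\frac{\lambda N_s}s\int g^{-2}d\pi_{\rm eq}.\tag{18}$$
Consequently Lemma A.4 also applies to designs $\pi_s$ attaining $W_s(0,g)$. These satisfy $W_s(0,g)\ge\int v_{s,\pi_s}g^{-2}d\pi_s$, which gives the lower bound in (18).

For stability, let $\pi$ attain $W_{Ln}(0,g)$. By (E1) and (18), uniformly for $n\le s\le Ln$,
$$\Gamma(A_s(\pi);0,g)\le\frac{Ln}sW_{Ln}(0,g)\sim W_s(0,g).$$
The theorem follows from (18) with $g=g_f$, Lemma 4.3 and Theorem 6.2. □

### A.9. Proof of Proposition 6.7

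We take $\lambda=1$. Other noise levels follow by rescaling the kernel.

**Three arms whose optimal designs are not nested.** Let $Y=\{(1,\frac13),(1,-\frac13),(\frac{\sqrt5}2,0)\}$. For a finite measure $m$ on $Y$, define
$$F(m)=\max_{y\in Y}\ y^\top\Big(I+\int zz^\top m(dz)\Big)^{-1}y,\qquad F_u=\min_{m(Y)\le u}F(m).$$
By convexity and symmetry, averaging the masses of the first two points does not increase $F$. For masses $(p/2,p/2,q)$,
$$F=\max\left\{\frac{5/4}{1+p+5q/4},\ \ \frac1{1+p+5q/4}+\frac1{9+p}\right\}.$$

On $p+q\le1$, the first expression is minimized only at $(p,q)=(0,1)$, where both expressions equal $5/9$. So every optimal measure for $u=1$ has $q=1$.

On $p+q\le8$, the second expression is minimized only at $(8,0)$. Indeed, it decreases in both variables, and along $p+q=8$ it is convex in $q$ with derivative $1/289-1/324>0$ at $q=0$. At $(8,0)$ it exceeds the first expression. So every optimal measure for $u=8$ has $q=0$.

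By compactness, there is $c_0>0$ such that
$$\max\{F(m_1)/F_1,\ F(m_8)/F_8\}\ge1+c_0\tag{19}$$
whenever $m_1\le m_8$, $m_1(Y)\le1$ and $m_8(Y)\le8$.

**The prior.** Let $K_b=b!$. Block $b$ consists of $K_b$ copies of $Y/K_b$. Place all copies of all blocks in disjoint coordinate planes of $\ell^2$. Let $\mathcal X$ be their union together with the origin, and let $f(x)=\sum_i\theta_ix_i$ with independent standard normal $\theta_i$. The set $\mathcal X$ is compact, and the origin is its only accumulation point. The expected maximum of $|f|$ on block $b$ is $O(\sqrt{1+\log K_b}/K_b)$, which is summable. Hence $f$ is almost surely continuous.

Consider the times $t=uK_b^3$ with $u\in\{1,8\}$. The earlier blocks contain $O(K_b/b)$ arms. Spreading a fraction $b^{-1/2}$ of a design evenly over them makes their variances $o(K_b^{-2})$. The later blocks already have prior variances $o(K_b^{-2})$. Spread the remaining mass evenly over the copies in block $b$, and optimally within each copy. Lemma 4.3 gives
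$$\tau_t^*(f)\le(1+o(1))\frac{F_u}{K_b^2\,g_f(0)^2}.\tag{20}$$

**An arbitrary learner.** If $\bar\sigma_t\not\to0$, the proof of Lemma 4.1 shows that $\mathrm{Eff}_t\to0$. Otherwise, Lemma A.3 gives $g_{\zeta_t,\mu_t}\le g_f(0)+o(1)$ on block $b$ at both times.

Discard the at most two copies in block $b$ that contain the recommendations at these times. The operator $\Sigma_t$ is block diagonal across the planes. Hence every $\xi$ in a remaining copy satisfies $\|\phi(\xi)-\phi(\zeta_t)\|_{\Sigma_t^{-1}}\ge\|\phi(\xi)\|_{\Sigma_t^{-1}}$.

Let $m_u$ be the measure on $Y$ obtained by summing the pull counts of the remaining copies at time $uK_b^3$ and dividing by $K_b^3$. Then $m_1\le m_8$ and $m_u(Y)\le u$. Averaging over the remaining copies and using the convexity of $F$ gives
$$\Gamma_t\ge(1-o(1))\frac{F(m_u)}{K_b^2\,g_f(0)^2}.$$
By (19) and (20), $\Gamma_t\ge(1+c_0-o(1))\,\tau_t^*(f)$ at one of the two times, for every large $b$. The lower bound in Lemma 4.2 gives $\liminf_t\mathrm{Eff}_t\le1/(1+c_0)$. □
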